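# The overlap matrix in symmetric low-rank matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a symmetric matrix of fixed rank $k$ in Gaussian noise. The replica-symmetric formula gives the mutual information as a maximum over $k\times k$ matrices, and determines the norm of the overlap between the signal and a posterior sample. We ask what the overlap matrix itself is.

For every prior with a finite second moment, we show that the maximizer is unique outside a countable set of signal strengths, is nondecreasing in the semidefinite order, and commutes with the symmetries of the prior. At the exceptional values the maximizers are totally ordered, unless a Gaussian tilt of a marginal of the prior is a product measure.

Outside this set, and without any perturbation, the overlap is asymptotically the maximizer times a random orthogonal matrix. If the maximizer is invertible, this matrix is a uniform symmetry of the prior. This is false in general: a weak component of the signal, which cannot be estimated at all, can partly reveal the orientation of the other components. We compute the limit law in this case. It is given by the exponential of an explicit Gaussian field on a compact group, and it adds a new factor to the minimum mean square error.

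## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors of $\mathbb R^k$ with law $P_0$, and suppose that one observes
$$Y_{ij}=\sqrt{\frac\lambda n}\,X_i^\top X_j+Z_{ij},\qquad 1\le i<j\le n,\tag{1}$$
where the $Z_{ij}$ are independent standard Gaussians. This model covers sparse PCA and the large-degree limit of community detection. For fixed $k$, Lelarge and Miolane [LM] expressed its mutual information through the maximum of a "replica-symmetric" potential over positive semidefinite matrices. The maximizer is meant to describe the overlap
$$x.X=\frac1n\sum_{i=1}^n x_iX_i^\top$$
between the signal and a sample $x$ from the posterior distribution.

Two of their statements stop short of this description. In rank one they prove that the *square* of the overlap concentrates. In rank $k$ they prove that, for almost every $\lambda$, all the maximizers have the same *norm*. We ask what these statements leave out. Can there be several maximizers? What is the law of the matrix $x.X$? The second question decides how well one can estimate $X$ itself, rather than $XX^\top$.

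The first question is usually avoided by an isotropic ansatz [LKZ] or by numerical optimization [RMV]. For priors with i.i.d. coordinates, a reduction to a scalar problem is proved in [BKR] under analyticity assumptions.

The second question is usually avoided by adding side information. The overlap matrix then concentrates, either on average over a small perturbation [B] or at each positive definite side channel where the free energy is differentiable [CI]. Chen and Issa point out that their result does not reach the model without side information. For uniform priors on compact groups, Yang, Wee and Fan [YWF] locate the unperturbed overlap near the orbits of the set of maximizers. The role of exact symmetries in inference is discussed in [S].

A natural guess is that the overlap equals a maximizer times a uniform random symmetry of the prior. We prove that the maximizer is unique and that the guess is right when it is invertible. When it is singular, the relevant group is the symmetry group of a marginal of the prior, which can be larger. The data then give a bounded amount of information about the element of this group, so its law need be neither uniform nor deterministic.

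Section 2 states the results. Sections 3 and 4 study the maximizers, and Sections 5 and 6 study the overlap.

## 2 Main results

### 2.1 The maximizers of the potential

Throughout, $X_0\sim P_0$ has a finite second moment, $\Sigma=\mathbb E X_0X_0^\top$, and $Z_0\sim\mathcal N(0,I)$ is independent of $X_0$. The symmetry group of the prior is $G=\{g\in O(k): gX_0\sim P_0\}$. For a subspace $V$, we write $X_V$ for the orthogonal projection of $X_0$ on $V$ and $P_V$ for its law.

We denote by $S_k^+$ the positive semidefinite cone and by $\preceq$ its order, and we set $(A,B)=\operatorname{tr}A^\top B$ and $\|A\|^2=(A,A)$. For $h,q\in S_k^+$ define
$$\psi(h)=\mathbb E\log\int e^{x^\top h^{1/2}Z_0+x^\top hX_0-\frac12x^\top hx}\,dP_0(x),\qquad \mathcal F(\lambda,q)=\psi(\lambda q)-\frac\lambda4\|q\|^2 .$$
Let $\phi(\lambda)$ be the maximum of $\mathcal F(\lambda,\cdot)$ and let $M(\lambda)$ be the set of maximizers.

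The posterior distribution, denoted by $\langle\cdot\rangle$, is $\mathcal Z_n^{-1}e^{H_n}dP_0^{\otimes n}$, where
$$H_n(x)=\sum_{i<j}\sqrt{\frac\lambda n}\,Y_{ij}\,x_i^\top x_j-\frac{\lambda}{2n}(x_i^\top x_j)^2 .$$
Conditionally independent samples from it are called replicas. By the Nishimori identity, replacing one replica by $X$ does not change their joint law with $Y$. We use the following result of [LM, §6.1]:
$$\frac1n\mathbb E\log\mathcal Z_n\longrightarrow\phi(\lambda).\tag{2}$$
The function $\phi$ is convex, so the set $D\subset(0,\infty)$ where it is differentiable has countable complement.

**Theorem 1.**

1. *For every $\lambda>0$, the set $M(\lambda)$ has a least element $q_-(\lambda)$ and a greatest element $q_+(\lambda)$. Both commute with every element of $G$.*
2. *If $\lambda<\lambda'$, then $q_+(\lambda)\preceq q_-(\lambda')$.*
3. *$M(\lambda)$ consists of a single matrix $q^*(\lambda)$ if and only if $\lambda\in D$.*
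4. *If $\lambda\Sigma^2\succ I$, then $q_+(\lambda)$ is invertible.*

In particular, if $G$ acts irreducibly then $q_\pm(\lambda)$ are multiples of the identity. The isotropic ansatz is then exact for every $\lambda$.

For $\lambda\notin D$, maximizers between $q_-$ and $q_+$ can break the symmetry. Let $\mu$ be a symmetric law on $\mathbb R$ whose potential has two maximizers $s<s'$, and take $P_0=\mu\otimes\mu$. By Theorem 1 the maximum is attained at a scalar matrix, and the potential is additive on diagonal matrices. Hence $\operatorname{diag}(s,s')$ is a maximizer.

The next result shows that a product structure is the only possible cause. We say that $P_0$ *splits on $V$* if $e^{-\lambda x^\top\Sigma x/2}P_V(dx)$ is a product measure for some orthogonal decomposition of $V$ into two nonzero subspaces.

**Theorem 2.** *Let $\lambda>0$. If $P_0$ does not split on the range of any element of $M(\lambda)$, then $M(\lambda)$ is totally ordered and all its elements commute with $G$. This holds for every $\lambda$ if $P_0$ is centered and supported on affinely independent points.*

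The last condition covers the simplex priors of community detection, with any number of communities of any sizes.

### 2.2 The overlap matrix

**Theorem 3.** *Let $\lambda\in D$ and $q=q^*(\lambda)$. Let $V$ be the range of $q$, and let $\Gamma$ be the group of orthogonal maps of $V$ that preserve $P_V$.*

1. *The distance from $x.X$ to $\{gq:g\in\Gamma\}$ tends to $0$ in probability.*
2. *If $q$ is invertible, then $x.X$ converges in law to $gq$, where $g$ follows the Haar measure of $G$. Moreover*
$$\mathbb E\operatorname{Cov}(X_1|Y)\longrightarrow\Sigma-\Pi q,$$
*where $\Pi$ is the orthogonal projection on the vectors fixed by $G$.*

Thus, if $q$ is invertible and the prior has no symmetry, the whole overlap matrix concentrates without perturbation.

### 2.3 Priors with a weak component

We now turn to singular maximizers. Let $X_0=(U,W)\in\mathbb R^{k_1}\times\mathbb R^{k_2}$ be bounded. We assume:

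- **(A1)** For the prior $P_U$ of $U$ alone, the potential at $\lambda$ has a unique maximizer $q$, and $q$ is invertible.
- **(A2)** $\mathbb E[W|U]=0$, and $|W|\le w$ for a constant $w$ with $\lambda w^4<1$.
- **(A3)** $S(u)=\mathbb E[WW^\top|U=u]$ is continuous on the support of $P_U$.

Let $\Gamma$ be the symmetry group of $P_U$, with Haar measure $dg$. Let $\sigma^1,\sigma^2,\dots$ be conditionally independent samples from the posterior of $U$ given $(\lambda q)^{1/2}U+Z_0$. For $g,h\in\Gamma$ put
$$c(g,h)=\kappa\Big(\mathbb E\big[S(g\sigma^1)\otimes S(h\sigma^2)\big]\Big),$$
where
$$\kappa(A)=\sum_{\ell\ge2}\frac{\lambda^\ell}{2\ell}\operatorname{tr}A^\ell=-\frac12\log\det(I-\lambda A)-\frac\lambda2\operatorname{tr}A .$$
We will see that $c$ is a continuous covariance function. Let $(\xi(g))_{g\in\Gamma}$ be a measurable centered Gaussian field with this covariance.

**Theorem 4.** *Under (A1)–(A3), the unique maximizer for the prior $P_0$ is $q\oplus0$. The overlap $x.X$ converges in law to $gq\oplus0$, where $g\in\Gamma$ has density*
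$$p(g)=\mathbb E\left[\frac{e^{\xi(g)+c(g,I)}}{\int_\Gamma e^{\xi(h)+c(h,I)}\,dh}\right].\tag{3}$$
*Consequently $\mathbb E\operatorname{Cov}(X_1|Y)\to\Sigma-\big(\int_\Gamma gq\,p(g)\,dg\big)\oplus0$.*

The density is positive. So the overlap does not concentrate when $\Gamma$ is nontrivial, even if $P_0$ has no symmetry at all. We know of no earlier result of this kind.

The bound $\lambda w^4<1$ comes from a second moment argument and we do not expect it to be sharp. For singular maximizers outside (A1)–(A3), we prove only the first part of Theorem 3.

### 2.4 An example with three communities

Let $P_0$ give mass $\frac12$ to $(-1,0)$ and mass $\frac14$ to each of $(1,w)$ and $(1,-w)$. There are two groups of equal size, labelled by $U=\pm1$, and one of them is weakly divided in two. The partition into two groups can be estimated and the subdivision cannot. Can one still tell *which* group is divided?

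Write $\theta(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z_0)$. For $\lambda>1$, the maximizer for the prior of $U$ is the positive solution of $q=\theta(\lambda q)$; see [LM, §2.3].

**Corollary.** *Let $\lambda>1$ and $0<\lambda w^4<1$. Put $a=\lambda w^4/4$ and*
$$\gamma=\frac14\log\frac{1-a(1-q)}{1-a(1+q)}-\frac{aq}2>0 .$$
*The overlap of the first coordinates converges in law to $\pm q$, with probabilities $(1\pm\theta(\gamma))/2$, and*
$$\mathbb E\big(U_1-\mathbb E[U_1|Y]\big)^2\longrightarrow1-\theta(\gamma)\,q .$$

*Proof.* Here $\Gamma=\{\pm1\}$ and $S(u)=w^2(1+u)/2$. Since $\mathbb E\sigma^1\sigma^2=q$, we get $c(\pm1,1)=\kappa(w^4(1\pm q)/4)$. Hence $c(1,1)-c(-1,1)=2\gamma$, which is positive because $\kappa$ is increasing, and $\xi(1)-\xi(-1)$ has variance $4\gamma$. Formula (3) gives $p(1)/2=(1+\theta(\gamma))/2$ for the mass of $g=1$. ∎

The error would be $1-q$ if the overlap concentrated, and $1$ if its sign were uniform. It lies strictly in between. It also varies with $w$, although neither $\phi(\lambda)$ nor $q^*(\lambda)$ does.

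### 2.5 Proof techniques

For a lattice order, the existence of extreme maximizers would follow from Topkis' theorem [T]. The order $\preceq$ is not a lattice. We replace lattice operations by the sliding method of Berestycki and Nirenberg [BN], applied to a spatially coupled version of the potential. Spatial coupling was used for the rank-one model in [BDM+]. Theorem 2 then follows from the geometry of the nearest-point projection on $M(\lambda)$.

Theorem 3 combines Theorem 1 with the interpolation at fixed overlap of El Alaoui and Krzakala [EK]. The relative entropy term in Lemma 5 appears, for groups, in [YWF].

For Theorem 4 we view the weak component as a change of measure. Its likelihood ratio is approximated by sums over cycles, as in [ALR, J, BM]. Those works count cycles in independent noise. Here we need their joint law in the residuals of several replicas, which depend strongly on the noise. This is Lemma 7, the main step of the proof.

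## 3 A comparison principle, proof of Theorem 1

### 3.1 The effective Gaussian channel

For $h\in S_k^+$ let
$$y_h=hX_0+h^{1/2}Z_0,\qquad m_h=\mathbb E[X_0|y_h],\qquad T(h)=\mathbb E\,m_hm_h^\top .$$

**Lemma 1.** *The map $T$ is continuous and nondecreasing, $0\preceq T\preceq\Sigma$, and $\nabla\psi=T/2$.*

*Proof.* If $h\preceq h'$, we can realize $y_{h'}=y_h+y'$, where $y'$ is an observation of $X_0$ with matrix $h'-h$ and independent noise. The sum is a sufficient statistic for the pair. Therefore $m_h=\mathbb E[m_{h'}|y_h]$ and
$$T(h')-T(h)=\mathbb E(m_{h'}-m_h)(m_{h'}-m_h)^\top\succeq0.\tag{4}$$
Also $\Sigma-T(h)=\mathbb E\,C_h$, where $C_h=\operatorname{Cov}(X_0|y_h)$. For bounded priors, Gaussian integration by parts gives (see [RPD])
$$\nabla\psi=T/2,\qquad DT(h)[P]=\mathbb E[C_hPC_h].\tag{5}$$

In general let $X^{(j)}=X_01_{\{|X_0|\le j\}}$. The observations of $X_0$ and of $X^{(j)}$ coincide when $|X_0|\le j$. So for a unit vector $v$, the minimal square errors for estimating $v^\top X^{(j)}$ from these two observations differ by at most $4j^2\,\mathbb P(|X_0|>j)$, which tends to $0$. Since $X^{(j)}\to X_0$ in $L^2$, the corresponding maps $T^{(j)}$ converge uniformly to $T$. The identity $\psi(h)=\frac12\int_0^1(T(th),h)\,dt$ requires only a second moment [GSV]. Hence $\psi^{(j)}\to\psi$, and the gradient formula passes to the limit. ∎

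### 3.2 The sliding argument

Fix $a\in S_k^+$ and let $K_a=\{q:q\succeq a\}$. We call a $C^1$ function $F$ on $K_a$ *admissible* if, up to a positive constant factor,
$$\nabla F(q)=\tau(q)-q$$
for a bounded, continuous, nondecreasing map $\tau:K_a\to K_a$. We normalize the factor to $1$ when convenient.

The maximizers of such a function form a nonempty compact set. They are fixed points of $\tau$, because $\tau(q)-q$ is a feasible direction at $q$. By Lemma 1, $\mathcal F(\lambda,\cdot)$ is admissible with $\tau(q)=T(\lambda q)$, both on $K_0$ and on $K_a$ for each $a\in M(\lambda)$.

**Proposition 2.** *Let $F_1,F_2$ be admissible on $K_a$, with $\tau_1+\delta I\preceq\tau_2$ for some $\delta>0$. If $q_i$ maximizes $F_i$ for $i=1,2$, then $q_1\preceq q_2$.*

*Proof.* By translation we take $a=0$. Subtracting $\frac\epsilon2\|q-q_i\|^2$ from $F_i$ replaces $\tau_i$ by $(\tau_i+\epsilon q_i)/(1+\epsilon)$. For small $\epsilon$ the hypothesis still holds with a smaller $\delta$. We may thus assume that $q_i$ is the only maximizer of $F_i$.

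We use the following maximum principle. If a matrix function $v$ satisfies $-v''+v\succeq\beta I$ on a segment and $v\succeq\beta I$ at both ends, then $v\succeq\beta I$ on the segment. To see this, look at a minimum of $e^\top ve$ for each unit vector $e$.

Choose $B$ with $\tau_1\preceq(B-\delta)I$, and let $R>1$. Let $u_i$ minimize
$$J_i(u)=\int_{-R}^R\Big(\tfrac12\|u'\|^2+F_i(q_i)-F_i(u)\Big)dt$$
over $H^1$ paths in $S_k^+$, with boundary values $u_1(\pm R)=0$ and $u_2(\pm R)=BI$. Minimizers exist by the direct method. We claim that
$$-u_i''+u_i=\tau_i(u_i).$$
Indeed, let $v$ solve $-v''+v=\tau_i(u_i)$ with the boundary values of $u_i$. Then $v\succeq0$, so $v-u_i$ is a feasible direction. The derivative of $J_i$ in this direction is $-\|v-u_i\|_{H^1}^2$, which forces $v=u_i$.

The maximum principle now gives $u_1\preceq(B-\delta)I$ and $u_2\succeq\delta I$. For $0\le s\le2R$ consider
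$$v_s(t)=u_2(t+s)-u_1(t),\qquad t\in[-R,R-s].$$
At both ends $v_s\succeq\delta I$. If $v_s\succeq0$ on the whole segment, then
$$-v_s''+v_s\succeq\tau_2(u_1)-\tau_1(u_1)\succeq\delta I,$$
and hence $v_s\succeq\delta I$. The least eigenvalue of $v_s$ over the segment is therefore a continuous function of $s$ that avoids $[0,\delta)$. It is at least $\delta$ for $s=2R$, and so for all $s$. Negative shifts are handled in the same way. We conclude that $u_1(t)\preceq u_2(t')$ for all $t,t'$.

Finally, a path equal to $q_i$ on $[-R+1,R-1]$ shows that $J_i(u_i)\le C$ uniformly in $R$. So there is a point $t_i$ with $F_i(u_i(t_i))\ge F_i(q_i)-C/(2R)$. As $R\to\infty$ we get $u_i(t_i)\to q_i$, and thus $q_1\preceq q_2$. ∎

**Lemma 3.** *Let $F$ be admissible on $K_a$. For $z\in K_a$, let $\pi(z)$ be the set of maximizers of $F$ that are closest to $z$. If $z\prec z'$, then every element of $\pi(z)$ is below every element of $\pi(z')$. Moreover, each $\pi(z)$ has a greatest element.*

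*Proof.* Let $r\in\pi(z)$ and $r'\in\pi(z')$. After moving $z$ and $z'$ slightly towards $r$ and $r'$, we may assume that these nearest points are unique.

The function $F-\frac\epsilon2\|\cdot-z\|^2$ is admissible, with map $(\tau+\epsilon z)/(1+\epsilon)$. Its maximizers $r_\epsilon$ satisfy $\|r_\epsilon-z\|\le\|r-z\|$ and $F(r_\epsilon)\to\max F$, so $r_\epsilon\to r$ as $\epsilon\to0$. The same holds for $z'$, and Proposition 2 gives $r\preceq r'$.

Any limit point of elements of $\pi(z+\epsilon I)$, as $\epsilon\downarrow0$, is then the greatest element of $\pi(z)$. ∎

### 3.3 Proof of Theorem 1

Apply Lemma 3 to $\mathcal F(\lambda,\cdot)$ on $K_0$. For $q\in M(\lambda)$ we have $\pi(q)=\{q\}$. Hence, for $B$ large, an element of $\pi(BI)$ is above all of $M(\lambda)$. An element of $\pi(0)$ is below the elements of $\pi(q+\epsilon I)$, which tend to $q$, so it is below all of $M(\lambda)$. Conjugation by $g\in G$ preserves the potential and the order, so it fixes $q_\pm$. This proves part 1.

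Write $\phi(\lambda)=\max_h\{\psi(h)-\|h\|^2/(4\lambda)\}$. By the envelope theorem, its one-sided derivatives are $\|q_\pm(\lambda)\|^2/4$. Since $0\preceq q_-\preceq q_+$, the two norms agree only if $q_-=q_+$. This proves part 3.

Next, if two admissible functions satisfy $\tau_1\preceq\tau_2$, then their greatest maximizers are ordered. This follows by adding $\delta\operatorname{tr}q$ to $F_2$, applying Proposition 2 and letting $\delta\to0$. Thus $q_+$ is nondecreasing.

Let $\bar q=\lim_{\mu\uparrow\lambda'}q_+(\mu)$, which belongs to $M(\lambda')$. For $\mu<\lambda'$, adding the two optimality inequalities in the variable $h$ gives $\|\mu q_+(\mu)\|\le\|\lambda'q_-(\lambda')\|$. Hence $\|\bar q\|\le\|q_-(\lambda')\|$, so $\bar q=q_-(\lambda')$. This proves part 2.

Finally, linear estimators have the same error under $P_0$ and under $\mathcal N(0,\Sigma)$, and they are optimal for the latter. So $T$, and hence $q_+$, dominates its Gaussian counterpart. In an eigenbasis of $\Sigma$, the Gaussian $q_+$ is diagonal by part 1. The scalar problems give its entries $(s-1/(\lambda s))_+$, where $s$ runs over the eigenvalues of $\Sigma$. This proves part 4. ∎

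## 4 Coexisting maximizers, proof of Theorem 2

Write $M=M(\lambda)$ and $\mathcal F=\mathcal F(\lambda,\cdot)$, and assume that $P_0$ does not split on the range of any element of $M$.

**Lemma 4.**

*(a) If $a\preceq b$ are distinct elements of $M$, then $b-a$ and $b$ have the same range.*

*(b) Let $r\succeq0$, and let $P,Q\succeq0$ be nonzero. If $r+P$ and $r+Q$ belong to $M$, then $(P,Q)>0$.*

*Proof.* (a) Let $V$ and $V_1$ be the ranges of $b$ and $b-a$. Suppose that $V_2=V\cap V_1^\perp$ is nonzero. For $y\in V$ put
$$\Lambda(y)=\log\int_V e^{x^\top y-\lambda x^\top bx/2}\,dP_V(x).$$
Let $v\in V_2$. Since $a$ and $b$ are fixed points, (4) shows that almost surely
$$\partial_v\Lambda(y_{\lambda a}+y')=v^\top m_{\lambda b}=v^\top m_{\lambda a}.$$
The right side does not depend on $y'$. The pair $(y_{\lambda a},y')$ has a positive density on $\operatorname{range}(a)\times V_1$, and these two spaces span $V$. By continuity, $\nabla^2\Lambda$ is block diagonal for $V_1\oplus V_2$ at every point of $V$.

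Hence $e^{-\lambda x^\top bx/2}P_V(dx)$ is a product measure. On $V$, the quadratic form $\Sigma-b=\mathbb E\nabla^2\Lambda(y_{\lambda b})$ is also block diagonal. So $P_0$ splits on $V$, a contradiction.

(b) Suppose that $(P,Q)=0$. Since $T$ is nondecreasing, the derivative of $\mathcal F$ in the direction $P$ is at least as large at $r+Q+tP$ as at $r+tP$. Integrating over $t\in[0,1]$ gives
$$\mathcal F(r+P+Q)+\mathcal F(r)\ge\mathcal F(r+P)+\mathcal F(r+Q).$$
So $b=r+P+Q$ belongs to $M$. But $b-(r+P)=Q$ has a smaller range than $b$, contradicting (a). ∎

Let $\mathcal C$ be the set of elements of $M$ that are comparable with all of $M$. It is a compact chain containing $q_+$. Suppose that some $q\in M$ is not in $\mathcal C$. Let $b$ be the least element of $\mathcal C$ above $q$, let $V$ be its range, and put
$$N=\{r\in M:r\preceq b,\ r\ne b\}.$$
Then $q\in N$, and $M\setminus N=\{r\in M:r\succeq b\}$ is compact.

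**Step 1: $N$ is compact.** The elements of $N$ have range in $V$, where $b$ is positive definite. So there is $0<\delta\le\|q-b\|$ such that $r-(r-r')_+\succeq0$ whenever $r,r'\in N$ are within $\delta$ of $b$. The positive and negative parts of $r-r'$ are orthogonal, so Lemma 4(b) shows that $r$ and $r'$ are comparable.

By Lemma 4(a), $b-r$ is uniformly positive definite on $V$ for $r$ in the compact set $\{r\in N:\|r-b\|\ge\delta\}$. An element of $N$ close enough to $b$ would dominate this set. It would then belong to $\mathcal C$ and lie above $q$, contradicting the choice of $b$. So $b$ is not a limit point of $N$, and $N$ is compact.

**Step 2: $N$ has finitely many maximal elements, and at least two.** Each element of $N$ is below a maximal one. If there were only one, it would belong to $\mathcal C$, again contradicting the choice of $b$.

Choose $\epsilon>0$ with $2\epsilon\sqrt k<\operatorname{dist}(N,M\setminus N)$, and let $p$ be maximal in $N$. A point of $M$ closest to $p+\epsilon I$ lies in $N$, and it is above $p$ by Lemma 3. So it equals $p$. By Lemma 3 again, every $p'\in M$ with $\|p'-p\|<\epsilon$ is below $p$. The maximal elements are therefore $\epsilon$-separated. Call them $p_1,\dots,p_m$.

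**Step 3: a contradiction.** The elements of $M$ that lie below at least two of the $p_j$ form a compact set containing $q_-$. Let $a$ have maximal trace in this set, and say $a\preceq p_1$ and $a\preceq p_2$. Let $\pi$ be the projection on $M\cap K_a$, and let $z_s=(1-s)p_1+sp_2$ for $s\in[0,1]$.

If $r=a$ or $r\succeq b$, Lemma 4 gives $(p_1-r,p_2-r)>0$. This inner product equals $\|z_{1/2}-r\|^2-\|z_{1/2}-p_1\|^2$. The affine function $s\mapsto\|z_s-r\|^2-\|z_s-p_1\|^2$ is thus positive on $[0,\frac12]$. The same holds with $p_2$ on $[\frac12,1]$. So no such $r$ belongs to any $\pi(z_s)$.

By the choice of $a$, each element of $\pi(z_s)$ is then below exactly one $p_j$. As $\pi(z_s)$ has a greatest element, the index $j=j(s)$ depends only on $s$. The sets $\{s:j(s)=j\}$ are closed and disjoint, and they cover $[0,1]$. This is impossible, since $j(0)=1$ and $j(1)=2$.

Hence $M$ is totally ordered. For $q\in M$ and $g\in G$, the matrices $q$ and $gqg^\top$ are comparable and have the same trace, so they are equal.

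It remains to treat a centered prior on affinely independent points. Let $V$ be the range of $b\in M$. For $v\perp V$ we have $v^\top m_{\lambda b}=0$. Gaussian convolution is injective, so $\mathbb E[v^\top X_0|X_V]=0$. Thus $X_V=\mathbb E[X_0|X_V]$. Its values are barycenters of disjoint sets of atoms, so they are affinely independent.

If $P_0$ split on $V$, neither factor could be a point mass, because $X_0$ is centered and $\Sigma\succeq b$. The support of $P_V$ would then contain a parallelogram, which is impossible. ∎

## 5 The overlap without side information, proof of Theorem 3

### 5.1 Interpolation at fixed overlap

Write $|x|^2=\operatorname{tr}(x.x)$ for a configuration $x$. Let $\Omega_n$ be the set where $|x|^2\le\operatorname{tr}\Sigma+1$ and $n^{-2}\sum_i|x_i|^4\le\delta_n$. Since $\max_i|X_i|^2/n\to0$ in probability, we can choose $\delta_n\to0$ so that $\mathbb P(X\in\Omega_n)\to1$. For $x,x'\in\Omega_n$,
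$$\frac2{n^2}\sum_{i<j}(x_i^\top x_j)(x_i'^\top x_j')=\|x.x'\|^2+O(\delta_n).\tag{6}$$

Let $\rho$ be a $k\times k$ matrix, and fix a polar decomposition $\rho=Qg$ with $Q\succeq0$ and $g\in O(k)$. Let $\nu$ and $\nu'$ be the laws of $(\lambda Q)^{1/2}X_0+Z_0$ and $(\lambda Q)^{1/2}gX_0+Z_0$. Define
$$\Phi(\rho)=\mathcal F(\lambda,g^\top Qg)-D_{\rm KL}(\nu'\|\nu),$$
$$\eta(x;X_0,Z_0)=\sqrt\lambda\,x^\top Q^{1/2}Z_0+\lambda x^\top\rho X_0-\frac\lambda2x^\top Qx .$$
Let $\langle\cdot\rangle_\rho$ denote the average over independent samples from the probability measure proportional to $e^\eta dP_0$.

**Lemma 5.** *Let $r\ge1$ and $\epsilon>0$, and let $f$ be bounded and measurable. Let $\mathcal B$ be the set of $(x^1,\dots,x^r)\in\Omega_n^r$ such that $\|x^a.X-\rho\|<\epsilon$ for all $a$ and $\|x^a.x^b-Q\|<\epsilon$ for all $a\ne b$. Then*
$$\frac1n\log\int_{\mathcal B}e^{\sum_aH_n(x^a)+\sum_if(X_i,x_i^1,\dots,x_i^r)}\,dP_0^{\otimes nr}\le r\Phi(\rho)+\mathbb E\log\big\langle e^{f(X_0,\cdot)}\big\rangle_\rho+\lambda r^2\epsilon^2+o_{\mathbb P}(1).$$

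*Proof.* Fix $X\in\Omega_n$ such that $\mathcal B$ has positive measure. Replace $H_n(x)$ by the sum of two terms:

- $H_n(x)$ with $t\lambda$ in place of $\lambda$, also in $Y$;
- $\sum_i\eta(x_i;X_i,Z_i')$ with $(1-t)\lambda$ in place of $\lambda$, where the $Z_i'$ are new Gaussian vectors.

Let $\varphi(t)$ be the expectation over the noise of the resulting left side. Gaussian integration by parts and (6) give, with $\hat x$ an independent copy of the $r$-tuple,
$$\varphi'(t)=-\frac{\lambda r}4\|Q\|^2+\frac\lambda4\,\mathbb E\Big\langle2\sum_a\|x^a.X-\rho\|^2+\sum_{a\ne b}\|x^a.x^b-Q\|^2-\sum_{a,b}\|x^a.\hat x^b-Q\|^2\Big\rangle_t+O(\delta_n).$$
Here we used $\|\rho\|=\|Q\|$. The middle term is at most $\lambda r^2\epsilon^2$.

At $t=0$ we drop the constraint $\mathcal B$, and the integral factorizes. The contribution of site $i$ is $O(1+|X_i|^2)$, so the law of large numbers gives
$$\varphi(0)\le r\,\mathbb E\log\int e^\eta dP_0+\mathbb E\log\langle e^f\rangle_\rho+o_{\mathbb P}(1).$$
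If $\nu_0$ is the standard Gaussian measure, then
$$\mathbb E\log\int e^\eta dP_0=\int\log\frac{d\nu}{d\nu_0}\,d\nu'=\psi(\lambda g^\top Qg)-D_{\rm KL}(\nu'\|\nu).$$
Finally, the left side in the lemma is an $O(n^{-1/2})$-Lipschitz function of $Z$. It therefore equals $\varphi(1)+o_{\mathbb P}(1)$. ∎

### 5.2 Proof of Theorem 3

Take $r=1$ and $f=0$, and cover the bounded set of possible overlaps by finitely many small balls. Since $\Phi\le\phi$ and $\mathbb E\langle1_{\Omega_n}\rangle\to1$, we get $\frac1n\log\mathcal Z_n\le\phi(\lambda)+o_{\mathbb P}(1)$.

The positive part of $\frac1n\log\mathcal Z_n$ is uniformly integrable. Indeed,
$$\log\mathcal Z_n\le H_n(X)+\mathcal Z_ne^{-H_n(X)},$$
and the last term has mean $1$. Also $H_n(X)/n$ is, up to a bounded factor, an average of identically distributed integrable variables, plus a term that tends to $0$ in $L^2$. Together with (2), this yields
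$$\frac1n\log\mathcal Z_n\to\phi(\lambda)\quad\text{in probability}.\tag{7}$$

Suppose that $\Phi(\rho)=\phi(\lambda)$. Then $g^\top Qg=q$ by Theorem 1, and $\nu=\nu'$. The latter gives $\psi(\lambda Q)=\psi(\lambda q)$, so $Q$ is a maximizer and $Q=q$. Thus $g$ commutes with $q$ and preserves $V$, and $\nu=\nu'$ says that $gX_V$ has law $P_V$. Hence $\rho\in\Gamma q$.

Every $\rho\notin\Gamma q$ therefore has a neighborhood on which the bound of Lemma 5 is strictly below $\phi(\lambda)$. By (7), its posterior mass tends to $0$. Compactness gives part 1.

If $q$ is invertible, then $\Gamma=G$. The posterior is invariant under $(x_i)\mapsto(gx_i)$ for $g\in G$. So multiplying $x.X$ on the left by an independent Haar element does not change its law, and part 1 gives the limit law. Finally, $\mathbb E\operatorname{Cov}(X_1|Y)=\Sigma-\mathbb E\langle x.X\rangle$, the overlap is uniformly integrable because $2\|x.X\|\le|x|^2+|X|^2$, and $\int_Gg\,dg=\Pi$. ∎

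### 5.3 Several replicas

In this subsection $P_0$ has bounded support, $\lambda\in D$, and $q=q^*(\lambda)$ is invertible. Let $\sigma^1,\sigma^2,\dots$ be conditionally independent samples from the posterior of $X_0$ given $y_{\lambda q}$. For $\mathbf g\in G^r$, let $\mu_{\mathbf g}$ be the law of $(g_1\sigma^1,\dots,g_r\sigma^r)$. Since $q$ commutes with $G$,
$$\mu_{(g_1h,\dots,g_rh)}=\mu_{(g_1,\dots,g_r)}\qquad\text{for all }h\in G.\tag{8}$$

**Proposition 6.** *The empirical measure $\mu_n=\frac1n\sum_i\delta_{(x_i^1,\dots,x_i^r)}$ of $r$ replicas converges in law to $\mu_{\mathbf g}$, where the $g_a$ are independent and Haar distributed.*

*Proof.* By Theorem 3, we can apply an element of $G$ to each $x^a$, $a\ge2$, to obtain $\tilde x^a$ with $\tilde x^a.x^1\to q$. Put $\tilde x^1=x^1$.

*Step 1: $\tilde x^a.\tilde x^b\to q$ for all $a\ne b$.* We use a finite-$n$ form of an argument usually made with the Dovbysh–Sudakov representation [P].

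View $x$ as an $n\times k$ matrix. The matrix $\mathsf K=\frac1n\langle xx^\top\rangle$ has trace at most $C$. Let $\mathsf P$ be the projection on its eigenspaces with eigenvalue at least $\delta$. Then $\mathsf P$ has rank at most $C/\delta$, and for $a\neq b$,
$$\big\langle\|x^a.x^b-\mathsf Px^a.\mathsf Px^b\|^2\big\rangle=\operatorname{tr}\big[((I-\mathsf P)\mathsf K)^2\big]\le C\delta.\tag{9}$$

Partition the possible values of $\mathsf Px$ into cells of diameter at most $\epsilon$. The number of cells is bounded independently of $n$. Let $p_\alpha$ be the posterior mass of the cell $\alpha$, and let $\bar x_\alpha$ be the posterior mean of $x$ given this cell. Since $\operatorname{tr}gq\le\operatorname{tr}q$, Theorem 3 gives
$$\mathbb E\sum_\alpha p_\alpha^2\big(|\bar x_\alpha|^2-\operatorname{tr}q\big)_+\le\mathbb E\big\langle(\operatorname{tr}x^1.x^2-\operatorname{tr}q)_+\big\rangle\to0 .$$
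By the Cauchy–Schwarz inequality, the same sum with $p_\alpha$ in place of $p_\alpha^2$ tends to $0$. On the cell $\alpha$ we have $|\mathsf Px|\le|\bar x_\alpha|+\epsilon$. As $\epsilon$ is arbitrary, $|\mathsf Px|^2\le\operatorname{tr}q+o_{\mathbb P}(1)$.

Expanding the square and using (9), we get $\mathbb E\langle|\mathsf P\tilde x^b-\mathsf Px^1|^2\rangle\le C\sqrt\delta+o(1)$. By (9) again, for distinct $a,b\ge2$, the matrices $\tilde x^a.\tilde x^b$ and $\tilde x^a.x^1$ differ by $O(\delta^{1/4})+o(1)$ in $L^1$. Let $\delta\to0$.

*Step 2: the empirical measure.* Let $f$ be continuous with $\mathbb Ef(\sigma^1,\dots,\sigma^r)=0$, and let $\beta>0$. By the Nishimori identity we take $x^1=X$. Apply Lemma 5 to the other $r-1$ replicas, with $\rho=Q=q$ and the function $tf$. With (7), it bounds the posterior probability of the event
$$\|x^a.x^b-q\|<\epsilon\ \text{ for all }a\ne b,\qquad\int f\,d\mu_n\ge\beta$$
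by $\exp\big(n(-t\beta+Ct^2+\lambda r^2\epsilon^2+o_{\mathbb P}(1))\big)+o_{\mathbb P}(1)$. This tends to $0$ if $t$ and then $\epsilon$ are small.

The posterior is $G$-invariant. So a union bound over a fine finite net of $G^{r-1}$, together with Step 1 and the uniform continuity of $f$, shows that $\frac1n\sum_if(\tilde x_i^1,\dots,\tilde x_i^r)\le2\beta$ with probability tending to one. The empirical measure of the $\tilde x^a$ therefore converges in probability to $\mu_{(I,\dots,I)}$.

Finally, applying independent Haar elements to the replicas does not change their joint law. This gives the statement. ∎

## 6 The effect of a weak component, proof of Theorem 4

### 6.1 A change of measure

Let $q'$ be a maximizer for $P_0$, with lower diagonal block $q'_{22}$. Given $U$, the channel $y_{\lambda q'}$ observes the centered vector $W$ with matrix $\lambda q'_{22}$. The fixed point equation and (5) give
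$$\operatorname{tr}q'_{22}\le\mathbb E\big|\mathbb E[W|U,y_{\lambda q'}]\big|^2\le\lambda w^4\operatorname{tr}q'_{22}.$$
So $q'_{22}=0$, and $q'$ is supported on the first block, where the potential is that of $P_U$. Hence $q'=q\oplus0$. By Theorem 3, all blocks of $x.X$ tend to $0$ except the first one, which we call $u.U$.

Let $\mathbb E_0$ and $\langle\cdot\rangle_0$ refer to the model (1) with prior $P_U$, and let $u^1,u^2,\dots$ be its replicas. For an edge $e=\{i,j\}$ write $u_e=u_i^\top u_j$, and define the residuals
$$Z^a_e=Y_e-\sqrt{\lambda/n}\;u^a_e .$$
The density of the true law of $(U,Y)$ with respect to its law under $\mathbb E_0$, evaluated at $(u^a,Y)$, is
$$L^a=\int\exp\Big(\sum_e\sqrt{\frac\lambda n}\,Z_e^av_e-\frac\lambda{2n}v_e^2\Big)\prod_i\mathbb P(W\in dv_i\,|\,U=u_i^a).$$
By Bayes' rule, for every bounded $\varphi$,
$$\mathbb E\langle\varphi(u.U)\rangle=\mathbb E_0\,\frac{\langle\varphi(u^1.u^2)L^1L^2\rangle_0}{\langle L^1\rangle_0}.\tag{10}$$
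From now on $\mathbb E_0$ also averages over the replicas. Proposition 6 applies to them, with the group $\Gamma$.

### 6.2 Cycles in the residuals of several replicas

For $\ell\ge3$ define
$$C_\ell^a=\frac1{2\ell}\Big(\frac\lambda n\Big)^{\ell/2}\sum_{i_1,\dots,i_\ell\ \rm distinct}\operatorname{tr}\big[S(u^a_{i_1})\cdots S(u^a_{i_\ell})\big]\,Z^a_{i_1i_2}Z^a_{i_2i_3}\cdots Z^a_{i_\ell i_1}.$$
For $\ell=2$ we use the same formula, with $(Z^a_{i_1i_2})^2-1$ in place of the product. Put $A_{ab}=\mathbb E[S(g_a\sigma^a)\otimes S(g_b\sigma^b)]$, with $\mathbf g$ held fixed. In particular $A_{aa}$ equals $A:=\mathbb E[S(U)\otimes S(U)]$.

**Lemma 7.** *Jointly with $\mu_n\to\mu_{\mathbf g}$, any finite family of the $C_\ell^a$ converges in law to a family that is centered Gaussian given $\mathbf g$. The limiting conditional covariance of $C^a_\ell$ and $C^b_{\ell'}$ is $1_{\{\ell=\ell'\}}\frac{\lambda^\ell}{2\ell}\operatorname{tr}A_{ab}^\ell$.*

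*Proof.* Let $C_{(t)}=C_{\ell_t}^{a_t}$ for $t=1,\dots,m$, and let $F$ be a function of $u^1,\dots,u^r$, bounded uniformly in $n$. We will show that
$$\mathbb E_0\Big[F\prod_tC_{(t)}\Big]=\sum_{t\ge2}\mathbb E_0\Big[FK_t\prod_{s\ne1,t}C_{(s)}\Big]+o(1),\tag{11}$$
where, with $\ell=\ell_1$,
$$K_t=1_{\{\ell_t=\ell\}}\frac{\lambda^\ell}{2\ell}\operatorname{tr}\Big(\frac1n\sum_iS(u_i^{a_1})\otimes S(u_i^{a_t})\Big)^\ell .$$
Each $K_t$ is a bounded continuous function of $\mu_n$. Iterating (11) therefore gives Wick's formula, and the lemma follows from Proposition 6 by the method of moments.

We may assume that $a_1=1$, that $r\ge2$, and that $u^1$ is the planted vector. Then $Z=Z^1$ is the noise, it is independent of $u^1$, and
$$Z_e^a=Z_e+\sqrt{\lambda/n}\,(u^1_e-u_e^a).$$
Differentiating the posterior average over $u^2,\dots,u^r$ gives
$$\partial_{Z_e}\langle F\rangle_0=\sqrt{\frac\lambda n}\,\Big\langle F\cdot\Big(\sum_{a=2}^ru_e^a-(r-1)u_e^{r+1}\Big)\Big\rangle_0.\tag{12}$$
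Hence, for the Hermite polynomials $\mathrm{He}_d$, repeated integration by parts gives
$$\mathbb E_0\Big[F\prod_e\mathrm{He}_{d_e}(Z_e)\Big]=O\big(n^{-\sum_ed_e/2}\big)\|F\|_\infty.\tag{13}$$

*Step 1: the leading terms.* Expand $\prod_tC_{(t)}$ as a sum over tuples of cycles. The factor carried by an edge $e$ is a combination of terms $n^{-j/2}\mathrm{He}_d(Z_e)$, whose coefficients are bounded functions of the replicas. Call $j+d$ the order of such a term.

If $e$ is used only once, by a cycle of length at least $3$, all these terms have order $o_e=1$. If $e$ is used only by one $2$-cycle, they have order $o_e=2$. In all other cases set $o_e=0$. Let $\omega_e$ be $o_e$ plus the number of uses of $e$, where a $2$-cycle counts twice. By (13), the tuple contributes $O(n^{-\sum_e\omega_e/2})\|F\|_\infty$.

Every edge that is used has $\omega_e\ge2$, and an edge used only by $2$-cycles has $\omega_e\ge4$. So $\sum_{e\ni i}\omega_e\ge4$ at every vertex $i$ of the tuple, and the tuple has at most $\frac12\sum_e\omega_e$ vertices. This proves that all moments are bounded.

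Only the shapes with equality at every vertex contribute to the limit. At such a vertex there are either two edges of weight $2$, which no $2$-cycle uses, or a single edge of weight $4$. So each connected component consists of one cycle, or of two identical cycles.

*Step 2: the first cycle coincides with cycle $t$ and is disjoint from the others.* Up to terms of positive order, which are negligible, each of its edges carries the factor $1$, or $2$ if $\ell=2$. For each position of the other cycles, summing over the position of this pair gives $K_t+O(1/n)$. The error is a function of the replicas, so the bound of Step 1 shows that it is negligible. We obtain the $t$-th term of (11).

*Step 3: the first cycle is disjoint from all the others.* Integrate by parts in its edges $e_j=\{i_j,i_{j+1}\}$, using (12), with $e_1=e_2$ if $\ell=2$. After summing over its position, $C_{(1)}$ is replaced by $\Theta+O(1/n)$, where
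$$\Theta=\frac{\lambda^\ell}{2\ell\,n^\ell}\sum_{i_1,\dots,i_\ell}\operatorname{tr}\big[S(u^1_{i_1})\cdots S(u^1_{i_\ell})\big]\prod_{j=1}^\ell\Big(\sum_{a=2}^{r+j-1}u^a_{e_j}-(r+j-2)u_{e_j}^{r+j}\Big).$$
This is a bounded continuous function of the empirical measure of $r+\ell$ replicas. Its value at $\mu_{\mathbf g}$ does not depend on $\mathbf g$. Indeed, we may take $g_1=I$ by (8), and the other replicas enter only through the inner products $u^a_e$. By Proposition 6, $\Theta$ converges in probability to a constant.

The same computation with $m=1$ and $F=1$ gives $\mathbb E_0\Theta=\mathbb E_0C^1_\ell+O(1/n)=O(1/n)$. So the constant is zero. Since all moments are bounded, $\mathbb E_0[F\Theta\prod_{t\ge2}C_{(t)}]\to0$. This proves (11). ∎

### 6.3 The likelihood ratio

**Lemma 8.** *Jointly with $\mu_n\to\mu_{\mathbf g}$, the vector $(L^a)_{a\le r}$ converges in law to $(e^{N_a-\kappa(A)/2})_{a\le r}$. Given $\mathbf g$, the $N_a$ are centered and jointly Gaussian, with variance $\kappa(A)$ and with covariance $c(g_a,g_b)$ for $a\ne b$.*

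*Proof.* We first consider one replica and drop its index. Let $W_i,W_i'$ be conditionally independent given $U_i$, and put $\zeta_i=W_i\otimes W_i'$. These vectors are i.i.d. and centered, with covariance $A$ and $|\zeta_i|\le w^2$. Integrating over the noise,
$$\mathbb E_0L^2=\mathbb E\exp\Big(\frac\lambda{2n}\Big|\sum_i\zeta_i\Big|^2-\frac\lambda{2n}\sum_i|\zeta_i|^2\Big).$$
For $\lambda<\lambda'<w^{-4}$, Gaussian linearization and Hoeffding's lemma give
$$\mathbb E\exp\Big(\frac{\lambda'}{2n}\Big|\sum_i\zeta_i\Big|^2\Big)\le(1-\lambda'w^4)^{-k_2^2/2}.$$
This provides uniform integrability, and the central limit theorem yields $\mathbb E_0L^2\to e^{\kappa(A)}$.

Put $s_\ell=\frac{\lambda^\ell}{2\ell}\operatorname{tr}A^\ell$. Under the law tilted by $L$, the residual is $Z_e+\sqrt{\lambda/n}\,W_e$, with $Z$ standard Gaussian and independent of $(U,W)$. Expand $C_\ell$ accordingly, conditionally on $(U,W)$.

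- The part that contains only noise has the same law as before.
- The part without noise is $\frac{\lambda^\ell}{2\ell}\operatorname{tr}\big(\frac1n\sum_iS(U_i)\otimes W_iW_i^\top\big)^\ell+O(1/n)$, which tends to $s_\ell$.
- In the mixed part, consider the monomials with $j$ noise edges forming $p\ge1$ disjoint paths. There are $O(n^{j+p})$ of them, they are orthonormal, and their coefficients are $O(n^{-j/2-p})$. So the mixed part has second moment $O(1/n)$.

Asymptotically, the tilt thus shifts each $C_\ell$ by its variance $s_\ell$.

Let $\hat L=\min\{B,\exp\sum_{\ell\le m}(C_\ell-s_\ell/2)\}$, and let $\mathcal L$ be the log-normal limit of this exponential under $\mathbb E_0$. The shift gives $\mathbb E_0[L\hat L]\to\mathbb E[\mathcal L\min(B,\mathcal L)]$. Therefore
$$\mathbb E_0(L-\hat L)^2\longrightarrow e^{\kappa(A)}-e^{\sum_{\ell\le m}s_\ell}+\mathbb E(\mathcal L-B)_+^2 .$$
This is arbitrarily small when $m$ and then $B$ are large. Apply this approximation to each replica and use Lemma 7. ∎

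### 6.4 End of the proof

Take independent copies $(U_j,y_j)$ of the effective channel, and put $t_g=\operatorname{tr}\prod_{j\le\ell}\mathbb E[S(gU_j)|y_j]$. Then
$$\operatorname{tr}\big(\mathbb E[S(g\sigma^1)\otimes S(h\sigma^2)]\big)^\ell=\mathbb E[t_gt_h].$$
So $c$ is a covariance function, and it is continuous by (A3). Jensen's inequality gives $c(I,I)\le\kappa(A)$, and (8) gives $c(gh,g'h)=c(g,g')$.

In Lemma 8 we can therefore write $N_a=\xi(g_a)+\xi_a'$, where the $\xi'_a$ are independent centered Gaussians of variance $\kappa(A)-c(I,I)$. Put $\mathcal E(g)=e^{\xi(g)-c(I,I)/2}$. For bounded continuous $\varphi$, we claim that
$$\Big(\langle\varphi(u^1.u^2)L^1L^2\rangle_0,\ \langle L^1\rangle_0\Big)\longrightarrow\Big(\iint\varphi(gh^{-1}q)\,\mathcal E(g)\mathcal E(h)\,dg\,dh,\ \int\mathcal E(g)\,dg\Big)$$
in law.

To see this, first replace $L^a$ by $\min(B,L^a)$. The joint moments of the two posterior averages are then expectations of bounded continuous functions of $\mu_n$ and of finitely many $L^a$. By Lemma 8 they converge to the moments of the corresponding averages over $(g_a,\xi_a')$, given $\xi$. The truncation can be removed because $\mathbb E_0L^2$ is bounded. Averaging over the $\xi'_a$ then gives the claim.

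The ratio in (10) is bounded by $\|\varphi\|_\infty\langle L^1\rangle_0$, so it is uniformly integrable. Using the invariance of the law of $\xi$ under right translations, we obtain
$$\mathbb E\langle\varphi(u.U)\rangle\longrightarrow\mathbb E\left[\mathcal E(I)\,\frac{\int\varphi(gq)\,\mathcal E(g)\,dg}{\int\mathcal E(g)\,dg}\right].$$
By the Cameron–Martin formula, the weight $\mathcal E(I)$ shifts $\xi$ by $c(\cdot,I)$. This gives (3). The limit of $\mathbb E\operatorname{Cov}(X_1|Y)=\Sigma-\mathbb E\langle x.X\rangle$ follows. ∎

## References

[ALR] M. Aizenman, J. L. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112, 1987.

[B] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.

[BDM+] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. arXiv:1606.04142.

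[BKR] J. Barbier, J. Ko, A. A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.

[BM] D. Banerjee, Z. Ma. Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. *Ann. Statist.* 50, 2022.

[BN] H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22, 1991.

[CI] H.-B. Chen, V. Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

[EK] A. El Alaoui, F. Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. arXiv:1801.01593.

[GSV] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[J] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 1995.

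[LKZ] T. Lesieur, F. Krzakala, L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.

[LM] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173, 2019. Section numbers refer to arXiv:1611.03888.

[P] D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer, 2013.

[RMV] G. Reeves, V. Mayya, A. Volfovsky. The geometry of community detection via the MMSE matrix. arXiv:1907.02496.

[RPD] G. Reeves, H. D. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE ISIT*, 2018.

[S] G. Semerjian. Some observations on the ambivalent role of symmetries in Bayesian inference problems. arXiv:2501.07975.

[T] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.

[YWF] K. Y. Yang, T. L. H. Wee, Z. Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.
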